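# Fractional linear system solvers for rough finite-difference operators: fewer solves than rational approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of solving $\sum_i A^{\alpha_i}x=b$, with $0<\alpha_i<1$, when $A$ is a symmetric Dirichlet finite-difference diffusion matrix on a grid of $n=h^{-d}$ points, $d\ge2$. The coefficients have bounded contrast but no regularity. Rational approximation reaches an accuracy equal to a power of $h$ with about $\log^2 n$ classical linear systems. We prove that a *bounded* number of classical systems, and $O(n)$ further operations, give an error $O(h^{2\beta}\|b\|)$ for any fixed $\beta<\max_i\alpha_i$. For an arbitrary relative accuracy $\varepsilon$, and $L=\log(n/\varepsilon)$, we reduce the number of classical systems from $O(L^2)$ to $O(L^{2d/(d+1)})$. In two dimensions the total work drops from $nL^3$ to $nL^{4/3}$, up to powers of $\log L$. The algorithms are randomized, and the bounds are asymptotic and hold in exact arithmetic.

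**Keywords.** Fractional linear systems, rough coefficients, rational approximation, numerical homogenization, computational complexity

## 1 Introduction

This paper concerns the computational cost of the problem

$$\text{find } x \text{ such that }\quad \sum_{i=1}^N A^{\alpha_i}x=b,\qquad 1>\alpha_1>\dots>\alpha_N>0. \tag{1}$$

Antoine and Lorin [2] call (1) a Multi-matrix Fractional Linear System (MFLS), or a Fractional Linear System (FLS) when $N=1$. Their motivation is the fractional Poisson equation, including versions with random potentials. They reduce an MFLS to many FLS, and each FLS to many classical linear systems. We ask how many classical systems are really needed.

We consider the following matrices. Fix $d\ge2$ and $K\ge1$. For $m\ge2$, put $h=1/m$ and $n=m^d$, and let $\Omega$ be any nonempty subset of $\{1,\dots,m\}^d$. Functions on $\Omega$ are extended by zero to $\mathbb Z^d$. A *grid matrix* is a symmetric matrix $M$ defined by

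$$u^TMu=\sum_{\{\xi,\eta\}}a_{\xi\eta}\big(u(\xi)-u(\eta)\big)^2+\sum_\xi V(\xi)u(\xi)^2,\qquad 1\le a_{\xi\eta}\le K,\quad 0\le V\le K, \tag{2}$$

where the first sum runs over nearest-neighbour edges. We have $h^2I\le M\le\Lambda I$, with $\Lambda=(4d+1)K$. **Throughout, $A=h^{-2}M$ for a grid matrix $M$.** For $d=2$ this is the five-point scheme. No smoothness is assumed of the coefficients, the potential or the domain.

Most solvers approximate the solution by a rational function of $A$ applied to $b$. The function is obtained by quadrature [7, 13], best uniform approximation [15] or rational Krylov projection [19]; see [6] for a survey. With $k$ poles, the best error for $z^{-\alpha}$ on $[1,\infty)$ is of order $\exp(-2\pi\sqrt{\alpha k})$ [23]. The Zolotarev-type bounds on $[1,\kappa]$ have the form $\exp(-ck/\log\kappa)$. Either way, an accuracy equal to a power of $h$ takes about $\log^2n$ shifted systems, and about $n\log^3n$ operations with an optimal iterative solver. As far as we know, this is the best previous bound for the class (2).

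Sparse tensor methods [4] avoid much of this cost by using coarse meshes, but they rely on elliptic regularity. Numerical homogenization has been applied to rough fractional problems [9], at the price of corrector problems on heavily overlapping patches.

### 1.1 Classical solves

Given $0<\varepsilon<1/2$, set $L=\log(n/\varepsilon)$. Norms are Euclidean, and $\|u\|_Y$ is the norm of the restriction of $u$ to a set $Y$. We write $M_{YY'}$ for a submatrix and $M_Y=M_{YY}$. Constants depend only on $d$ and $K$ unless stated otherwise, and $\widetilde O$ hides a fixed power of $\log(2L)$.

A *classical solve* is the solution, to relative accuracy $e^{-CL}$ for a suitable constant $C$, of a system whose matrix is either $M+sI$ with $0\le s\le4\Lambda$, or a principal submatrix of $M$. These are again grid matrices, for a larger $K$.

We count real arithmetic operations and random samples at unit cost. As is usual for rational methods, scalar quadrature coefficients are regarded as tabulated. There are $O(L^2)$ of them, and they do not depend on the entries of $M$ or $b$.

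We use two published results. Let $T$ be a positive definite, symmetric, diagonally dominant matrix with nonpositive off-diagonal entries and $k$ nonzero entries.

* **(F1)** [17, 22] With probability $1-\delta$, one can construct in $k\log^{O(1)}(k/\delta)$ operations a symmetric operator $Z$ with $\frac12T^{-1}\le Z\le2T^{-1}$. It can be applied within the same bound.
* **(F2)** [16] A system with matrix $T$ can be solved, with mean-square relative energy error $\delta$, in $k(\log\log k)^{O(1)}\log(1/\delta)$ expected operations.

By (F2), a classical solve costs $\widetilde O(nL)$ expected operations.

### 1.2 Main results

**Theorem 1.** *Fix $\gamma\ge0$ and $0<\beta<\alpha_1+\gamma$. A randomized algorithm using $O(1)$ classical solves of accuracy $n^{-O(1)}$, and $O(n)$ further operations, returns with probability at least $1-1/n$ a vector $\hat x$ such that*

$$\|\hat x-x\|\le3h^{2\beta}\|A^\gamma b\|.$$

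*The constants depend only on $d,K,\alpha_1,\beta,\gamma$.*

The choice $\gamma=0$ covers arbitrary data. The limiting value $h^{2(\alpha_1+\gamma)}\|A^\gamma b\|$ is the size that the grid-scale modes of $x$ can have. At any order of accuracy short of this one, a fractional system therefore costs only a constant multiple of a classical system. The next two results allow any accuracy.

**Theorem 2.** *A randomized algorithm using $O(L^{2d/(d+1)})$ classical solves and $O(nL^{2d/(d+1)})$ further operations returns $\hat x$ with $\|\hat x-x\|\le\varepsilon\|x\|$, with probability at least $1-\varepsilon$.*

*Alternatively, one can spend $O(L^d)$ classical solves and $O(nL^d)$ operations on a preprocessing that does not depend on $b$ or on the exponents. Each MFLS then takes $O(L\log L)$ classical solves and $O(nL\log L)$ operations.*

**Theorem 3.** *If $d=2$, the accuracy and probability of Theorem 2 are achieved in $\widetilde O(nL^{4/3})$ operations in total. After a preprocessing of cost $\widetilde O(nL^2)$, each MFLS takes $\widetilde O(nL)$ operations.*

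The mechanism is as follows. Consider solutions of a homogeneous equation on a large cube, restricted to a much smaller cell. If the ratio of the two sizes is a power of $n$, these restrictions lie within $n^{-C}$ of a space of *bounded* dimension. A few global random solutions span these spaces on all cells at once. Their Taylor coefficients with respect to the shift do so for all small shifts. Each small shift can then be treated in far fewer than $n$ operations.

Several ingredients have earlier sources. Local approximation spaces for rough coefficients go back to [3, 5], and their construction by random sampling to [10, 14]. Owhadi and Zhang [20] homogenize with $d$ global solves, under a Cordes-type condition and at a fixed order of accuracy. Our dimension estimate is a quantitative discrete form of the determinant argument of Li and Wang [18]; see also [11]. What is new is the combination that gives every algebraic order of accuracy, for all small shifts, from a bounded number of solves, and the resulting complexity bounds.

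### 1.3 Organization of the paper

Section 2 derives the solver for small shifts. The three theorems are proved in Section 3. Section 4 treats several matrices and families of exponents, and Section 5 concludes. The Appendix contains the two-dimensional classical solver needed for Theorem 3.

## 2 Derivation and analysis of the solver for small shifts

The solution of (1) is $x=f(M)b$, where $f(z)=1/\sum_i(z/h^2)^{\alpha_i}$. The reciprocal of a nonzero complete Bernstein function is a Stieltjes function [21, Theorem 7.3]. Since $f(\infty)=0$, there is a positive measure $\mu$ such that

$$f(z)=\int_{[0,\infty)}\frac{d\mu(s)}{z+s}. \tag{3}$$

We note that $\|x\|\ge f(\Lambda)\|b\|$ and $\mu([0,\sigma])\le(\Lambda+\sigma)f(\Lambda)$.

### 2.1 The local dimension of a space of solutions

Fix $\xi_0\in\mathbb Z^d$, and let $Q_t=\{\xi:|\xi-\xi_0|_\infty\le t\}$.

**Proposition 1.** *Let $1\le\nu\le t_1<t_2$ be integers. Let $\mathcal H$ be a linear space of functions on $\Omega$, each satisfying $u(\xi)(Mu)(\xi)=0$ for all $\xi\in Q_{t_2}\cap\Omega$. Then $\mathcal H$ has a subspace of codimension at most $C\nu^{d-1}$ on which*

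$$\|u\|_{Q_{t_1}}\le Ct_1\,(t_1/t_2)^{c\nu}\,\|u\|_{Q_{t_2}}.$$

**Proof.** Let $E_t(u)$ be the sum of $a_{\xi\eta}(u(\xi)-u(\eta))^2$ over the edges contained in $Q_t$. Let $t_1\le t<t_2$, and let $\Sigma$ be the set of points outside $Q_t$ and adjacent to it. It consists of $2d$ faces.

Sum $u\,Mu$ over $Q_t$ and drop the nonnegative potential term. With sums over the edges from $\xi\in Q_t$ to $\eta\in\Sigma$, we get

$$E_t\le\sum a_{\xi\eta}u(\xi)\big(u(\eta)-u(\xi)\big)\le\sum a_{\xi\eta}u(\eta)\big(u(\eta)-u(\xi)\big)\le\sqrt K\,\|u\|_\Sigma\,(E_{t+1}-E_t)^{1/2}.$$

Cut $\Sigma$ into $j=2d\nu^{d-1}$ boxes with sides at most $4t/\nu$. The edges inside these boxes are counted in $E_{t+1}-E_t$. If $u$ has mean zero on each box, the Poincaré inequality gives $\|u\|_\Sigma\le C(t/\nu)(E_{t+1}-E_t)^{1/2}$. Hence

$$E_{t+1}\ge(1+c\nu/t)E_t \tag{4}$$

on a subspace of codimension at most $j$, which depends on $t$.

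Let $U\subset\mathcal H$ have dimension $2j$, with $E_{t_1}$ positive definite on $U$. On $U$, all eigenvalues of $E_{t+1}$ relative to $E_t$ are at least $1$. By (4) and the min-max principle, at least $j$ of them are at least $1+c\nu/t$. Since $\nu\le t$, it follows that

$$\frac{\det E_{t_2}|_U}{\det E_{t_1}|_U}\ge\prod_{t=t_1}^{t_2-1}(1+c\nu/t)^j\ge\lambda^{-2j},\qquad \lambda=(t_1/t_2)^{c'\nu}.$$

The form $E_{t_1}-\lambda E_{t_2}$ therefore cannot be positive definite on any subspace of dimension $2j$. So it is nonpositive on a subspace of codimension less than $2j$.

Impose in addition that $u$ has mean zero on $Q_{t_1}$. Then

$$\|u\|_{Q_{t_1}}^2\le Ct_1^2E_{t_1}(u)\le Ct_1^2\lambda E_{t_2}(u)\le C't_1^2\lambda\|u\|_{Q_{t_2}}^2.\qquad\square$$

### 2.2 Systems on a skeleton

Let $2\le\ell\le m$. Removing the hyperplanes $\xi_i\in\ell\mathbb Z$ splits $\mathbb Z^d$ into cubes, which we call *$\ell$-cells*. Select a family of cells meeting $\Omega$. The *skeleton* $\Gamma$ is the part of $\Omega$ outside the selected cells. For a selected cell $B$, let $\partial B\subset\Gamma$ be the set of points of $\Omega\setminus B$ adjacent to $B$. Each point belongs to at most two such sets.

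Let $\mathcal E_B$ be the part of (2) coming from the potential in $B$ and the edges touching $B$. The terms of (2) that belong to no $\mathcal E_B$ depend only on $g=u|_\Gamma$, and we denote their sum by $\mathcal E_\Gamma(g)$. The Schur complement $S$ of $M$ on $\Gamma$ satisfies

$$g^TSg=\min_{u|_\Gamma=g}u^TMu\ge h^2\|g\|^2.$$

Let $u_0$ be the minimizer for $g=1$, and put $\kappa_B=\mathcal E_B(u_0)$. Summation by parts gives

$$\kappa_B=\sum_{\xi\in B,\ \eta\in\partial B}a_{\xi\eta}\big(1-u_0(\xi)\big), \tag{5}$$

the sum being over edges. We use a variant of the boundary-average preconditioner of [8]:

$$g^TTg=\mathcal E_\Gamma(g)+\sum_B\min_{c_B\in\mathbb R}\big(\kappa_Bc_B^2+\|g-c_B\|_{\partial B}^2\big). \tag{6}$$

Cells with $\partial B=\emptyset$ are omitted. The minimizers satisfy $|c_B|\le\|g\|_{\partial B}$.

Let $v$ equal $g$ on $\Gamma$ and $c_Bu_0$ on each $B$. On $B\cup\partial B$ we have $v=c_Bu_0+(g-c_B)1_{\partial B}$. Therefore

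$$v^TMv\le2K\,g^TTg,\qquad \sum_Bc_B^2\le2\|g\|^2. \tag{7}$$

In particular $S\le2KT$.

**Proposition 2.** *Suppose that $|\Gamma|=O(n/\ell)$ and that each $\kappa_B$ is known to within $h^2$. Let $\widetilde S$ be a symmetric matrix with $\frac12S\le\widetilde S\le CT$ that can be applied in $(n/\ell)L^{O(1)}$ operations. Then systems with matrix $\widetilde S$ can be solved to relative accuracy $e^{-O(L)}$ in $n\ell^{-1/2}L^{O(1)}$ operations. This includes a randomized setup, independent of the right-hand side, whose failure probability can be made $e^{-C'L}$ for any constant $C'$.*

**Proof.** Let $u$ be the minimizing extension of $g$, and let $c$ be its mean over the cube $B$. Summing along coordinate lines and then using the Poincaré inequality, we obtain

$$\|g-c\|_{\partial B}^2\le C\ell^{-1}\|u-c\|_B^2+C\ell\,\mathcal E_B(u)\le C'\ell\,\mathcal E_B(u).$$

The function $u-(g-c)1_{\partial B}$ equals $c$ on $\partial B$. By minimality of $u_0$,

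$$\kappa_Bc^2\le2\mathcal E_B(u)+2K\|g-c\|_{\partial B}^2\le C\ell\,\mathcal E_B(u).$$

Thus $T\le C\ell S$, and $T^{-1}\widetilde S$ has condition number $O(\ell)$.

Replacing each $\kappa_B$ by a known number in $[\kappa_B,\kappa_B+2h^2]$ increases $T$ by at most $4h^2I\le CT$. Regard the $c_B$ in (6) as additional unknowns. Then $T$ is the Schur complement of a matrix of the type in (F1), with $O(n/\ell)$ nonzero entries. The $\Gamma\times\Gamma$ block of the operator $Z$ approximates $T^{-1}$ within a constant factor. Conjugate gradients with this preconditioner need $O(\sqrt\ell\,L)$ iterations, each of cost $(n/\ell)L^{O(1)}$. $\square$

### 2.3 Simultaneous treatment of the small shifts

Let $\ell$ be an integer with

$$L^{C_0}\le\ell\le m^{1/3}, \tag{8}$$

where $C_0\ge2$ is a sufficiently large constant. Set

$$R=\ell^3,\qquad\theta=R^{-3},\qquad p=L/\log\ell\ge1,\qquad f_0(z)=\int_{[0,\theta]}\frac{d\mu(s)}{z+s}.$$

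**Proposition 3.** *Assume (8) and that $L$ is sufficiently large. There is a preprocessing, independent of $\mu$ and $b$, that uses $O(p^d)$ classical solves and $O(np^d)$ operations, and succeeds with probability at least $1-\varepsilon/2$. After a successful preprocessing, for every $\mu$ and $b$, one can compute $f_0(M)b$ with error at most $\frac\varepsilon2f(\Lambda)\|b\|$, using $O(p)$ classical solves and $O(np)$ operations. Only two different matrices occur in all these solves.*

We first derive the algorithm. An error is called *negligible* if, relative to the data, it can be made smaller than $e^{-CL}$ for any prescribed $C$ by increasing the implicit constants. Multiplication by a fixed power of $n$ or $L$ preserves this property.

**Quadrature.** Call an interval *admissible* if it is $(\sigma/2,\sigma]$, or $[0,\sigma]$ with $\sigma\le h^2$. For $s$ in such an interval and $z\ge h^2$,

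$$\frac1{z+s}=\sum_{j<J}\frac{(\sigma-s)^j}{(z+\sigma)^{j+1}}+\frac{r^J}{z+s},\qquad 0\le r=\frac{\sigma-s}{z+\sigma}\le\frac12. \tag{9}$$

Moreover, $z+s$ varies by at most a factor $2$ on the interval. Interpolation in $s$ at $J$ Chebyshev nodes has Lebesgue constant $O(J)$, so it approximates $1/(z+s)$ with relative error $O(J2^{-J})$.

Split $[0,\theta]$ into $O(L)$ admissible intervals, take $J=O(L)$, and integrate the interpolants against $\mu$. Up to an error that is negligible relative to $f(\Lambda)\|b\|$, we obtain

$$f_0(M)b\approx\sum_{s\in\mathcal S}\omega_sx_s,\qquad x_s=(M+sI)^{-1}b,\qquad\sum_s|\omega_s|\le CLf(\Lambda). \tag{10}$$

The set $\mathcal S\subset[0,\theta]$ has $O(L^2)$ elements and does not depend on $\mu$.

**Walls.** Let $W$ be the part of $\Omega$ on the hyperplanes $\xi_i\in R\mathbb Z$, and let $D=\Omega\setminus W$. Then $M_D\ge R^{-2}I$. For $s\le\theta$,

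$$(M_D+sI)^{-1}=\sum_{j\ge0}(-s)^jM_D^{-j-1},\qquad\|s^jM_D^{-j-1}\|\le R^{2-j}. \tag{11}$$

Truncation after $O(p)$ terms has negligible error. The errors of successive classical solves also stay negligible, because $R^{-2}M_D^{-1}$ is a contraction.

For $g\in\mathbb R^W$, let $H_sg$ equal $g$ on $W$ and $-(M_D+sI)^{-1}M_{DW}g$ on $D$. Then $\|H_s\|\le CR^2$. Put $g_s=x_s|_W$, and let $w_s=(M_D+sI)^{-1}b_D$, extended by zero. We have

$$x_s=w_s+H_sg_s,\qquad(M+sI)H_sg_s=\varphi_s, \tag{12}$$

where $\varphi_s$ equals $b_W-M_{WD}w_s$ on $W$ and vanishes on $D$.

It is enough to find the vectors $g_s$. Indeed, by (11), the sum in (10) equals $\sum_s\omega_sg_s$ on $W$, and on $D$ it equals

$$\sum_{j\ge0}M_D^{-j-1}\Big[\Big(\sum_s\omega_s(-s)^j\Big)b_D-M_{DW}\sum_s\omega_s(-s)^jg_s\Big]. \tag{13}$$

**Reduced systems.** Select the $\ell$-cells that meet $\Omega$ and lie at $\ell^\infty$-distance more than $2\ell^2$ from all hyperplanes $\xi_i\in R\mathbb Z$. The skeleton $\Gamma$ contains $W$. Since $R\le m$, it has $O(n/\ell+n\ell^2/R)=O(n/\ell)$ points. So does the set $\Gamma^+$ consisting of $\Gamma$ and its neighbours in $\Omega$.

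Draw a $|W|\times q$ matrix $G$ with independent standard Gaussian entries, where $q=O(p^{d-1})$ is specified in the proof. Let $u_1(s),\dots,u_q(s)$ be the columns of $H_sG$. Let $u_0(s)$ be the function $u_0$ of Subsection 2.2 for the matrix $M+sI$. It is computed by (11) with $\Omega\setminus\Gamma\subset D$ in place of $D$.

For $z=(z_\Gamma,(c_{B,i}))$, define

$$\Phi_sz=z_\Gamma+\sum_B\sum_{i=0}^qc_{B,i}\,u_i(s)1_B.$$

With a regularization parameter $\delta=e^{-C_1L}$, the reduced system is

$$\big(\Phi_s^T(M+sI)\Phi_s+\delta^2I\big)\hat z_s=\Phi_s^T\varphi_s. \tag{14}$$

> **Algorithm 1.** Computation of $f_0(M)b$
>
> 1. Draw $G$. Using (11), compute the first $O(p)$ Taylor coefficients in $s$ of $u_0(s),\dots,u_q(s)$.
> 2. For each $s\in\mathcal S$, evaluate these functions on $\Gamma^+$ only. Assemble (14), eliminate the unknowns $c_{B,i}$, and build the preconditioner of Proposition 2.
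> 3. Given $b$, compute the first $O(p)$ Taylor coefficients of $w_s$.
> 4. For each $s\in\mathcal S$, evaluate $\varphi_s$, solve (14), and take $\hat z_s|_W$ as the approximation of $g_s$.
> 5. Form $\sum_s\omega_sg_s$, and evaluate the first $O(p)$ terms of (13) by Horner's rule.

Steps 1 and 2 are the preprocessing.

**Proof of Proposition 3.** We proceed in four steps.

*1. The samples span the local spaces.* Fix $s\in\mathcal S$ and a selected cell $B$, and centre the cubes $Q_t$ at a point of $B$. Then $B\subset Q_\ell$, and $Q_{\ell^2}$ does not meet $W$. Apply Proposition 1 to $M+sI$ and the range of $H_s$. On a subspace of $\mathbb R^W$ of codimension at most $C\nu^{d-1}$,

$$\|H_sg\|_B\le C\ell R^2\ell^{-c\nu}\|g\|\le\delta\|g\|$$

for a suitable $\nu=O(p)$. The condition $\nu\le\ell$ follows from (8) when $L$ is large.

Take $q=\min\{|W|,\lceil C\nu^{d-1}\rceil\}$. There is then a $|W|\times q$ matrix $U$ with orthonormal columns, independent of $G$, such that

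$$U^Tg=0\quad\Longrightarrow\quad\|H_sg\|_B\le\delta\|g\|. \tag{15}$$

The matrix $U^TG$ is a square standard Gaussian matrix. The norm of each row of its inverse is distributed as the reciprocal of the absolute value of a standard normal variable. Hence $\Pr(\|(U^TG)^{-1}\|>t)\le q^{3/2}/t$.

We have $q\le n$, and there are $O(nL^2)$ pairs $(B,s)$. So with probability at least $1-\varepsilon/4$,

$$\|G\|\le e^{C_2L},\qquad\|(U^TG)^{-1}\|\le e^{C_2L}\quad\text{for all }(B,s).$$

The constant $C_2$, like $C_3$ and $C_4$ below, does not depend on $C_1$.

On this event, let $g\in\mathbb R^W$ be arbitrary. In the cell $B$, take $c_{B,0}=0$ and $c=(c_{B,i})_{i\ge1}=(U^TG)^{-1}U^Tg$. Then (15) applies to $g-Gc$. Taking $z_\Gamma=(H_sg)|_\Gamma$, we obtain a vector $z$ with

$$\|z\|\le e^{C_3L}\|g\|,\qquad\|\Phi_sz-H_sg\|\le\delta e^{C_3L}\|g\|. \tag{16}$$

*2. The reduced solution is accurate.* By (12), the solution of (14) minimizes

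$$\|(M+sI)^{1/2}(\Phi_sz-H_sg_s)\|^2+\delta^2\|z\|^2.$$

Compare it with the vector in (16), and use $M\ge h^2I$ and $\|g_s\|\le h^{-2}\|b\|$. This gives

$$\|\Phi_s\hat z_s-H_sg_s\|\le\delta e^{C_4L}\|b\|. \tag{17}$$

The error is negligible for large $C_1$. In particular, so is the error in $g_s$.

*3. The reduced system is cheap.* The functions $u_i=u_i(s)$ satisfy $(M+sI)u_i=0$ on $B\cap\Omega$. Therefore

$$(u_i1_B)^T(M+sI)(u_j1_B)=\sum_{\xi\in B,\ \eta\in\partial B}a_{\xi\eta}u_i(\xi)u_j(\eta).$$

The coupling of $u_i1_B$ with a point $\eta\in\partial B$ is $-a_{\xi\eta}u_i(\xi)$, where $\xi$ is the neighbour of $\eta$ in $B$. Different cells are not coupled. Thus the matrix in (14), and the numbers (5), involve only values on $\Gamma^+$. The right-hand side is $(\varphi_s|_\Gamma,0)$.

Eliminating the $c_{B,i}$ cell by cell gives a Schur complement $\widetilde S$ on $\Gamma$, which we keep in factored form. Assembly, elimination and multiplication by $\widetilde S$ each cost $(n/\ell)L^{O(1)}$.

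Let $S$ and $T$ be the matrices of Subsection 2.2 for $M+sI$. The form $\widetilde S$ is a penalized minimum over a restricted set of extensions, so $\widetilde S\ge S$. The extension $v$ in (7) belongs to this set, so $\widetilde S\le2KT+3\delta^2I\le CT$.

The matrix in (14) is at least $\delta^2I$. Having fixed $\delta$, we compute the samples accurately enough that the error in this matrix, after symmetrization, is a negligible multiple of $\delta^2$. The effect on $\hat z_s$ is then negligible, and the bounds on $\widetilde S$ persist within a factor $2$.

Proposition 2 now solves (14) in $n\ell^{-1/2}L^{O(1)}$ operations, with an exponent of $L$ that does not depend on $C_0$. For $C_0$ large, all $O(L^2)$ shifts together cost $O(n)$. We choose the failure probabilities in Proposition 2 to have sum at most $\varepsilon/4$.

*4. Work on the full grid.* Step 1 of Algorithm 1 takes $O(p(q+1))=O(p^d)$ classical solves, and Steps 3 and 5 take $O(p)$. The matrices involved are $M_D$ and $M_{\Omega\setminus\Gamma}$. Each bracket in (13) costs $O(n+|W|L^2)=O(n)$. By the bound on the weights in (10), the total error is a negligible multiple of $f(\Lambda)\|b\|$. $\square$

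## 3 The MFLS solvers

It remains to treat the shifts $s>\theta$. Besides (9), we use

$$\frac1{z+s}=\sum_{j<J}\frac{(-z)^j}{s^{j+1}}+\frac{(-z/s)^J}{z+s}. \tag{18}$$

### 3.1 Arbitrary accuracy

> **Algorithm 2.** Solution of (1) to relative accuracy $\varepsilon$
>
> 1. Compute $f_0(M)b$ by Algorithm 1.
> 2. For $\sigma=2\theta,4\theta,\dots$, up to the first value $\sigma_*\ge2\Lambda$, integrate the sum in (9) over $(\sigma/2,\sigma]$ against $\mu$, with $J=O(L)$. Apply the result to $b$ by $J$ solves with $M+\sigma I$.
> 3. Integrate the sum in (18) over $(\sigma_*,\infty)$, and apply the resulting polynomial in $M$ to $b$.
> 4. Add the contributions.

**Proof of Theorem 2.** The remainders in Steps 2 and 3 are at most $2^{-J}/(z+s)$ in absolute value on the spectrum. Together they contribute at most $2^{-J}\|x\|$.

In Step 2 we apply powers of the contraction $\sigma(M+\sigma I)^{-1}$, with coefficients at most $Cf(\Lambda)/\theta\le Cm^3f(\Lambda)$. The errors of these solves are therefore negligible. With Proposition 3, the total error is at most $\varepsilon\|x\|$.

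There are $O(\log\ell)$ values of $\sigma$. The number of classical solves is thus

$$O\big((L/\log\ell)^d\big)\ \text{ for the preprocessing},\qquad O(L\log\ell)\ \text{ for each MFLS}. \tag{19}$$

The other operations number $O(n)$ times as many. Only $O(\log\ell)$ different matrices occur.

If $\ell>m^{1/3}$, or if $L$ is bounded, we omit Algorithm 1. Instead we apply (9) on $[0,h^2]$ and on the dyadic intervals above it. This takes $O(L\log m)=O(L\log\ell)$ solves, so the same bounds hold.

The choice $\ell=\lceil\exp(L^{(d-1)/(d+1)})\rceil$ satisfies $\ell\ge L^{C_0}$ for large $L$, and makes both terms of (19) equal to $O(L^{2d/(d+1)})$. The choice $\ell=\lceil L^{C_0}\rceil$ gives the second statement. $\square$

### 3.2 A bounded number of solves

**Proof of Theorem 1.** We may assume that $n$ is large, since Theorem 2 covers bounded $n$. Set

$$\varepsilon=\min\{1/n,h^{2\beta}\},\qquad\ell=\lfloor m^\rho\rfloor,\qquad\rho=\frac29\Big(1-\frac\beta{\alpha_1+\gamma}\Big).$$

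Then $L=O(\log n)$, condition (8) holds, and $p=O(1)$. Algorithm 1 uses $O(1)$ classical solves and $O(n)$ operations. Its error is at most $h^{2\beta}\|A^\gamma b\|$, because $f(\Lambda)\le1$ and $A\ge I$.

On the whole of $(\theta,\infty)$ we use (18) with $J=\lceil\gamma\rceil$. This costs $O(n)$ operations and no solves. Since $t^J/(1+t)\le t^\gamma$ for $t>0$, the integrated remainder is at most

$$\int_{(\theta,\infty)}\Big(\frac zs\Big)^\gamma\frac{d\mu(s)}s\le2\Big(\frac z\theta\Big)^\gamma f(\theta)\le2\Big(\frac z{h^2}\Big)^\gamma\Big(\frac{h^2}\theta\Big)^{\alpha_1+\gamma}.$$

Finally, $h^2/\theta=h^2\ell^9\le h^{2\beta/(\alpha_1+\gamma)}$. The remainder therefore contributes at most $2h^{2\beta}\|A^\gamma b\|$. $\square$

### 3.3 The two-dimensional case

**Proof of Theorem 3.** By Proposition 4 in the Appendix, a grid matrix can be prepared in $\widetilde O(nL)$ operations, after which each classical solve costs $\widetilde O(n)$. Algorithm 2 uses $O(\log\ell)$ different matrices. By (19), the preprocessing costs

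$$\widetilde O\big(nL\log\ell+n(L/\log\ell)^2\big),$$

and each MFLS costs $\widetilde O(nL\log\ell)$. The two choices of $\ell$ in Subsection 3.1 give the two statements. The additional failure probabilities can be chosen to have sum at most $\varepsilon/2$. $\square$

## 4 Extensions and remarks

### 4.1 MFLS involving noncommuting matrices

Systems such as $(A^\alpha+B^\beta)x=b$ are raised in [2, Section 4.1].

**Corollary 1.** *Let $d=2$ and $0<\alpha_i<1$. Let $A_i=h^{-2}M_i$, $1\le i\le N$, where the $M_i$ are grid matrices on the same $\Omega$, with potentials at most $Kh^2$. For fixed $N$, the system $\sum_iA_i^{\alpha_i}x=b$ can be solved to relative accuracy $\varepsilon$, with probability at least $1-\varepsilon$, in $\widetilde O(nL^2)$ operations.*

**Proof.** By (2), $(2K)^{-1}A_1\le A_i\le2KA_1$. By the Löwner–Heinz inequality, $\sum_iA_i^{\alpha_i}$ lies within a factor $2K$ of $\sum_iA_1^{\alpha_i}$. A damped Richardson iteration preconditioned by the latter matrix therefore contracts by a fixed factor in the energy norm, and $O(L)$ steps suffice.

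Each step requires one MFLS and the products $A_i^{\alpha_i}v=A_iA_i^{-(1-\alpha_i)}v$. We preprocess each $A_i$ once. The second part of Theorem 3 then performs a step with negligible error in $\widetilde O(nL)$ operations. A successful preprocessing is valid for all right-hand sides, so the adaptive choice of the vectors causes no difficulty. $\square$

### 4.2 Families of exponents

The variable-exponent problem of [2, Section 4.2] calls for many MFLS with the same $A$ and $b$. In the setting of Theorem 1, suppose that all leading exponents are at least $\alpha_0$, and fix $\beta<\alpha_0+\gamma$. One value of $\ell$ then serves for all of them, and Steps 1–4 of Algorithm 1 do not depend on the exponents.

By (12) and (17), $w_s+\Phi_s\hat z_s$ approximates $x_s$ on the whole grid. On each cell it is, up to a negligible error, a combination of the same $O(1)$ Taylor coefficient vectors for all $s$. The sum (10) can thus be formed on the coefficients and expanded once. The entire family needs $O(1)$ classical solves, and $O(n)$ further operations for each member.

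### 4.3 Other functions

The proofs of Theorems 2 and 3 use only the representation (3). They hold, with the same constants, for every nonzero function of that form. This includes positively weighted sums in (1) and the implicit Euler step $(I+\Delta t\sum_iA^{\alpha_i})^{-1}b$, uniformly in $\Delta t>0$.

## 5 Conclusion

For the finite-difference operators (2), the degree of rational approximation does not determine the cost of a fractional linear system. A bounded number of classical solves is enough at every order of accuracy short of the grid-scale one. At arbitrary accuracy, $O(L^{2d/(d+1)})$ solves are enough.

We do not claim that the exponent $2d/(d+1)$ is optimal. Condition (8) makes the results asymptotic, and we have neither tested the algorithms numerically nor analyzed them in floating-point arithmetic. Nonsymmetric operators, unbounded contrast and unstructured meshes are not covered.

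## A Accelerated classical solves in two dimensions

We use nested dissection with compressed frontal matrices, as in [24]. Proposition 1 supplies the rank bound needed for rough coefficients.

We recall the hierarchical off-diagonal low-rank (HODLR) format [1, 12]. An index set of size $O(w)$ is organized in a tree of bounded degree and depth $O(\log w)$. Each block between two siblings is stored with rank $O(r)$. Addition, truncation of the blocks to rank $r$, and exact factorization of a positive definite matrix cost $O(wr^2\log^2w)$. A matrix-vector product, or a solve after factorization, costs $O(wr\log w)$.

**Proposition 4.** *Let $d=2$, and let $M$ be a grid matrix. After a preparation of cost $\widetilde O(nL)$, each classical solve with $M$ costs $\widetilde O(n)$. The failure probability of the preparation can be made $e^{-CL}$ for any constant $C$.*

**Proof.** We may assume that $L$ is large. Let $\ell_0$ be the smallest power of two exceeding $\min\{m,L^{C_0}\}$, with $C_0$ large. For $w=2,4,\dots,\ell_0$ and each $w$-cell $B$, set

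$$C_B=M_{\partial B,B}M_B^{-1}M_{B,\partial B},$$

all index sets being intersected with $\Omega$. The tree on $\partial B$ first separates the four sides. It then splits each side recursively into its midpoint and two halves.

*Ranks.* Let $\delta=e^{-C_1L}$. Let $Y$ be a segment of one side, and let $Y'\subset\partial B\setminus Y$. For $g$ supported on $Y'$, put $u=-M_B^{-1}M_{B,\partial B}g$, extended by zero. Then $\|u\|\le Cw^2\|g\|$, and $u\,Mu=0$ except at neighbours of $Y'$. The entries of $C_Bg$ on $Y$ are the values of $u$ at the adjacent points of $B$, multiplied by conductances.

Choose $\nu=O(L)$ large enough, and set aside the $O(\nu)$ points nearest the ends of $Y$. Cover the neighbours of the remaining points by $O(\log w)$ squares $Q_t$, with $t\ge\nu$ and $Q_{3t}\cap Y'=\emptyset$. This is done by taking $t$ proportional to the distance from the nearer end of $Y$. Apply Proposition 1 to each square, with $t_1=t$ and $t_2=2t$. It follows that $(C_B)_{YY'}$ is within $\delta$ of a matrix of rank $r=O(L\log\ell_0)$.

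*Elimination.* A cell $B$ with $w\ge4$ consists of four children $B_i$ and a separating cross $X$. Suppose that HODLR approximations $\widetilde C_{B_i}$ are available. Let $F$ be $M_{X\cup\partial B}$, with its $\partial B\times\partial B$ block set to zero, minus $\sum_i\widetilde C_{B_i}$.

The index set of $F$ consists of twelve sides of children and five points. Hence $F_{XX}$ and $F_{\partial B,\partial B}$ have HODLR rank $O(r)$, and $F_{X,\partial B}$ has rank $O(r)$. We compute

$$F_{\partial B,X}F_{XX}^{-1}F_{X,\partial B}-F_{\partial B,\partial B},$$

which equals $C_B$ when the children are exact. We define $\widetilde C_B$ by symmetric truncation of its off-diagonal blocks to rank $r$.

*Errors.* With exact children, $F_{XX}\ge w^{-2}I$ and $\|F\|\le C$. If the children have a sufficiently small error $\eta$, the matrix before truncation has error $O(w^4\eta)$. By the rank bound, the error after truncation is at most $\ell_0^{O(1)}(\eta+\delta)$. There are $\log_2\ell_0$ levels, so by induction all errors are at most $\delta\exp(O(\log^2L))$.

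Each truncation changes only entries whose indices are eliminated later or lie on the final skeleton. We have therefore computed an exact partial block factorization of $M+E$, where $E$ is the sum of the truncation errors and is negligible.

*Cost.* Level $w$ has $O(n/w^2)$ cells, and the ranks are $O(\min\{r,w\})$. Its preparation costs

$$O\big((n/w)\min\{r,w\}^2\log^2\ell_0\big)=\widetilde O(nL).$$

Its share of the forward and backward substitutions is $O((n/w)\min\{r,w\}\log\ell_0)=\widetilde O(n)$. There are $O(\log L)$ levels.

If $\ell_0>m$, no unknowns remain. Otherwise the remaining matrix is $\widetilde S=M_\Gamma-\sum_B\widetilde C_B$, on the skeleton of the $\ell_0$-cells. It differs negligibly from $S$, and it can be applied in $(n/\ell_0)L^{O(1)}$ operations. The numbers (5) are obtained from the products $\widetilde C_B1$. Proposition 2 solves the remaining system in $n\ell_0^{-1/2}L^{O(1)}=O(n)$ operations. $\square$

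## References

[1] S. Ambikasaran and E. Darve. An $O(N\log N)$ fast direct solver for partial hierarchically semi-separable matrices. *J. Sci. Comput.*, 57:477–501, 2013.

[2] X. Antoine and E. Lorin. *Generalized fractional algebraic linear system solvers* (preprint title: *Convergent multi-matrix fractional linear system solvers*).

[3] I. Babuška and R. Lipton. Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Model. Simul.*, 9:373–406, 2011.

[4] L. Banjai, J. M. Melenk, R. H. Nochetto, E. Otárola, A. J. Salgado, and C. Schwab. Tensor FEM for spectral fractional diffusion. *Found. Comput. Math.*, 19:901–962, 2019.

[5] M. Bebendorf and W. Hackbusch. Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.*, 95:1–28, 2003.

[6] K. Bergermann, M. Fasi, S. Gaudreault, X. Liu, K. Lund, S. Pozza, and M. Schweitzer. Computing the action of matrix functions. arXiv:2612.30958, 2026.

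[7] A. Bonito and J. E. Pasciak. Numerical approximation of fractional powers of elliptic operators. *Math. Comp.*, 84:2083–2110, 2015.

[8] J. H. Bramble, J. E. Pasciak, and A. H. Schatz. The construction of preconditioners for elliptic problems by substructuring. II. *Math. Comp.*, 49:1–16, 1987.

[9] D. L. Brown, J. Gedicke, and D. Peterseim. Numerical homogenization of heterogeneous fractional Laplacians. *Multiscale Model. Simul.*, 16:1305–1332, 2018.

[10] A. Buhr and K. Smetana. Randomized local model order reduction. *SIAM J. Sci. Comput.*, 40:A2120–A2151, 2018.

[11] T. H. Colding and W. P. Minicozzi II. Weyl type bounds for harmonic functions. *Invent. Math.*, 131:257–298, 1998.

[12] W. Hackbusch. *Hierarchical Matrices: Algorithms and Analysis*. Springer, 2015.

[13] N. Hale, N. J. Higham, and L. N. Trefethen. Computing $A^\alpha$, $\log(A)$, and related matrix functions by contour integrals. *SIAM J. Numer. Anal.*, 46:2505–2523, 2008.

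[14] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Rev.*, 53:217–288, 2011.

[15] S. Harizanov, R. Lazarov, P. Marinov, S. Margenov, and J. Pasciak. Analysis of numerical methods for spectral fractional elliptic equations based on the best uniform rational approximation. arXiv:1905.08155, 2019.

[16] A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. In *Proc. SODA*, 2021.

[17] R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *Proc. FOCS*, 2016.

[18] P. Li and J. Wang. Counting dimensions of $L$-harmonic functions. *Ann. of Math.*, 152:645–658, 2000.

[19] S. Massei and L. Robol. Rational Krylov for Stieltjes matrix functions: convergence and pole selection. *BIT*, 61:237–273, 2021.

[20] H. Owhadi and L. Zhang. Metric-based upscaling. *Comm. Pure Appl. Math.*, 60:675–723, 2007.

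[21] R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions*. De Gruyter, second edition, 2012.

[22] D. A. Spielman and S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. *SIAM J. Matrix Anal. Appl.*, 35:835–885, 2014.

[23] H. Stahl. Best uniform rational approximation of $x^\alpha$ on $[0,1]$. *Acta Math.*, 190:241–306, 2003.

[24] J. Xia, S. Chandrasekaran, M. Gu, and X. S. Li. Superfast multifrontal method for large structured linear systems of equations. *SIAM J. Matrix Anal. Appl.*, 31:1382–1411, 2009.
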